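# When Audits Are Few: Tight Laws for Proxy-Guided Worst-Group Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap proxy can steer the choice of training data, provided that it is checked against the target from time to time. We determine how many such audits are needed when the goal is the worst-group risk of the final model. There are $K$ groups, the loss is any bounded function, and paired proxy–target observations are bought in $B$ adaptive batches. Suppose that the mismatch is at most $\beta$, and that $\nu(\varepsilon)\propto\varepsilon^{-1/\alpha}$ paired examples suffice to reach accuracy $\varepsilon$ on one mixture. For large models and up to logarithms, the minimax number of paired examples is $\nu(\varepsilon)(1+K/B)$. If the scaling law holds uniformly over models, it is $\nu(\varepsilon)(1+K/B^{1+1/\alpha})$. Both laws hold until $B$ is of order $\beta/\varepsilon$, where the cost falls to $\nu(\varepsilon)$. A learning curve alone therefore does not determine how many audits are needed: the same curve can require $K^{\alpha/(1+\alpha)}$ of them or nearly $K$. These results also give the round complexity of multi-distribution learning with general losses in the large-model regime.

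## 1 Introduction

Training corpora are assembled from many sources, whose shares are often chosen with a cheap stand-in for the model of interest. Saadi et al. (2026) observe that such a proxy can order the sources wrongly. They repair it with rare audits that measure proxy and target on the same update. Their experiments report worst-group accuracy, which depends strongly on the audit schedule. Their theorems concern another quantity, the regret of one-step gains whose means do not depend on earlier training choices.

This leaves open the question behind their experiments. How many audits make the *final model* nearly optimal on its worst group, and what is the price of having fewer? The difficulty is that repairing one group changes the model. The new model may fail on a second group, whose repair needs another audit.

Without a proxy, this is the round complexity of multi-distribution learning. Haghtalab et al. (2025) reach near-optimal sample size in $\tilde O(\sqrt K)$ rounds for VC classes, and prove polynomial lower bounds in an oracle abstraction. We give matching bounds for general losses, against all algorithms. Logarithms are omitted in this summary.

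| Assumption | Examples with $B\le\beta/(16\varepsilon)$ audits | Audits needed to use only $\nu(\varepsilon)$ examples |
|---|---|---|
| Scaling law | $\nu(\varepsilon)(1+K/B)$ | $\min\{K,\ \beta/\varepsilon\}$ |
| Uniform scaling law | $\nu(\varepsilon)(1+K/B^{1+1/\alpha})$ | $\min\{K^{\alpha/(1+\alpha)},\ \beta/\varepsilon\}$ |

**Contributions.**

- We give a controller that reaches the single-mixture cost with $\tilde O(\beta/\varepsilon)$ audits, using the trainer as a black box (Section 4).
- We prove the second law for every class with a polynomial Rademacher rate. The proof pays once for all the periods in which a group waits for data (Section 5.1).
- We prove that both laws are tight. In particular, some realizable problems, learnable under every distribution, need $\tilde\Omega(K)$ audits (Section 5.2).

## 2 Related Work

**Proxy-guided allocation.** DoReMi (Xie et al., 2023) and RegMix (Liu et al., 2025) fix a mixture from small runs. Olmix (Chen et al., 2026) measures how large and how numerous these runs should be. We take paired residuals and audit pacing from Saadi et al. (2026), and change the objective to the risk of the returned model.

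**Multi-distribution learning.** Realizable classification needs only $O(\log K)$ rounds (Blum et al., 2017). In the agnostic case, near-optimal sample sizes are due to Haghtalab et al. (2022), Zhang et al. (2024) and Peng (2024). The algorithm of Zhang et al. also covers Rademacher classes and takes $O(\varepsilon^{-2}\log K)$ rounds. The closest work is Haghtalab et al. (2025), whose LazyHedge raises caps on group weights lazily. Its box version trades $\tilde O(K/s)$ rounds against a sample overhead $s$. Our $K/B$ upper bound adapts this trade-off to a black-box trainer, and our first lower bound shows that no algorithm improves it.

**Tools.** Our potential is a sequential Rademacher relaxation (Rakhlin et al., 2012), restricted to a pool and bounded by offset chaining (Rakhlin and Sridharan, 2014). We combine it with out-of-bag estimation (Breiman, 1996). The lower bound uses secret sharing (Shamir, 1979), pointer chasing (Nisan and Wigderson, 1993), and a chain of constraints in the spirit of Carmon et al. (2021).

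## 3 Problem Formulation

**Groups and models.** The groups are unknown distributions $D_1,\dots,D_K$ on a space $\mathcal Z$. Let $\mathcal A$ be a set of models and $\mathcal H\subseteq\mathcal A$ a benchmark class. We take them finite to avoid measurability questions, and no bound depends on their size. The target risk of $h$ on group $k$ is
$$L_k(h)=p_k(h)+\mu_k(h),\qquad \mu_k(h)=\mathbb E_{z\sim D_k}\,r(h,z).$$
The proxy risk $p_k(h)\in[0,1]$ is known for free. It may be the risk of a compressed copy of $h$, or the risk of $h$ on cheap labels. The residual $r(h,z)$ is the target loss minus the proxy loss on the same example, and $|r|\le\beta\le1$. The case $p\equiv0$ is ordinary multi-distribution learning. Functions of a model extend linearly to distributions over models.

**Audits.** In one audit, the controller names a number of examples for each group and then receives them. Holding $z$, it can compute $r(h,z)$ for any $h$. It may use at most $B$ audits and $N$ examples.

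**Objective.** Let $h^\star$ attain $\mathrm{OPT}=\min_{h\in\mathcal H}\max_kL_k(h)$. The controller *succeeds* if it returns a distribution $f$ on $\mathcal A$ with $\max_kL_k(f)\le\mathrm{OPT}+\varepsilon$.

**Learning curves.** Fix $\alpha\in(0,1/2]$ and $d\ge1$, and write $\nu(\gamma)=d(\beta/\gamma)^{1/\alpha}$. Let $C_0$ be a fixed large universal constant.

**Assumption 1 (Scaling law).** There is a trainer with the following property. Let $Q$ be a nonnegative combination of $p_1,\dots,p_K$, and $D$ a mixture of the groups. Given $Q$ and $n$ independent examples from $D$, it returns $\hat h\in\mathcal A$ such that, for every $\delta$, with probability at least $1-\delta$,
$$Q(\hat h)+\mathbb E_D\,r(\hat h,z)\le\min_{h\in\mathcal H}\{Q(h)+\mathbb E_D\,r(h,z)\}+\beta\Big(\frac dn\Big)^{\alpha}+C_0\beta\sqrt{\frac{\log(2/\delta)}n}.$$

**Assumption 2 (Uniform scaling law).** For all $n$ and $z_1,\dots,z_n\in\mathcal Z$, with independent uniform signs $\sigma_i$,
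$$\mathbb E\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ir(h,z_i)\le\beta\Big(\frac dn\Big)^{\alpha}.$$

By symmetrization and McDiarmid's inequality, Assumption 2 implies Assumption 1 for empirical risk minimization, with $d$ multiplied by a constant.

Below, $C$ denotes a sufficiently large constant that depends only on $\alpha$ and may change between occurrences. Tildes hide polylogarithmic factors in $d$, $K$, $1/\varepsilon$ and $1/\delta$. We assume throughout that $\varepsilon\le\beta/16$ and that the model is large:
$$\nu(\varepsilon)\ge CK^2/\varepsilon^2.\tag{1}$$

## 4 Paced Worst-Group Allocation

### 4.1 Weights and Caps

One run tests a guess $v\in[-1,2]$ for $\mathrm{OPT}$. It has an integer pacing parameter $R\ge1$. For failure probability $\delta$, set
$$\gamma=\frac{\varepsilon}{8\log(4K)},\qquad \ell=C\log^2\frac K{\varepsilon\delta},\qquad n_0=\Big\lceil C\Big(\frac{\nu(\gamma)}K+\frac{K\ell}{\gamma^2}\Big)\Big\rceil.$$
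By (1), $n_0=\tilde O(\nu(\varepsilon)/K)$. Let $T$ be the least multiple of $R$ with $T\ge288\ell/\gamma^2$, and let $P=T/R$.

Each group has a weight $w_k$ and a cap $c_k$, which is a power of two. The *supply* of a pair $(k,c)$ consists of $cn_0$ fresh examples from $D_k$. A group is *supplied* if the supply for its current cap has been bought, and *waiting* otherwise.

### 4.2 Audit Schedule

Every audit buys the supplies of all waiting groups. The first audit also buys test examples $z_{t,k}\sim D_k$ for $t\le T$, which are not read before step $t$.

**Algorithm 1.** Set $w_k=1$ and $c_k=2$ for all $k$. For $t=1,\dots,T$:

1. Audit if $P$ divides $t-1$, or if a waiting group has $c_k>K/R$.
2. Round each $w_k$ down to a multiple $u_{t,k}$ of $1/T$. Compute $f_t$ as in Section 4.3 or 4.4.
3. Multiply each $w_k$ by $1+\xi_{t,k}$, where $\xi_{t,k}=\big(p_k(f_t)+r(f_t,z_{t,k})-v\big)/(\gamma T)$.
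4. If $w_k\ge c_k$, replace $(w_k,c_k)$ by $(w_k-c_k/2,\ 2c_k)$.
5. If $\Psi=\sum_k(w_k+c_k/2)$ exceeds $4K$, stop and reject $v$.

If $v$ is not rejected, return $\frac1T\sum_tf_t$.

### 4.3 Training with a Black Box

Let $W$ be the total rounded weight of the supplied groups. If $W=0$, let $f_t$ minimize $\sum_ku_{t,k}p_k$. Otherwise, draw $\lceil Wn_0/4\rceil$ indices of supplied groups independently, with probabilities $u_{t,k}/W$. Read the corresponding examples in order from the start of each supply, and call the trainer with $Q=\sum_{k=1}^Ku_{t,k}p_k/W$. If a supply runs out, take any model. Waiting groups thus enter only through the proxy.

We call this version **Paced**. In the version **Stocked**, the first audit also buys the supply of every pair with $c\le K/R$, so that no group waits.

### 4.4 Training from Reserves

The version **Reserve** lets groups wait, but keeps a small sample from each. Put $\eta=R\gamma/264$, and let $n_1$ be the least integer with
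$$n_1\ge C\ell/\gamma^2,\qquad Kn_1\ge C\nu(\eta)\log^4(8K^2n_1\beta/\eta).\tag{2}$$
The first audit buys a *reserve* of $cn_1$ examples for each pair $(k,c)$ with $c\le K/R$.

For $G:\mathcal H\to\mathbb R$ and a list $S$ of examples, consider a player who picks $z_1,z_2,\dots$ from $S$ without replacement. The player sees a fresh uniform sign $\sigma_i$ after each pick and stops at will, after $\tau\ge0$ picks. Define
$$\Phi(G,S)=\max_{\text{strategies}}\mathbb E\Big[\max_{h\in\mathcal H}\Big\{G(h)+2\sum_{i\le\tau}\sigma_ir(h,z_i)\Big\}-4\eta\tau\Big].$$
Let $f(G,S)$ be the law of the maximizing $h$ under an optimal strategy. Ties are broken by a rule that depends only on $(G,S)$.

Let step $t$ occupy the time interval $[t-1,t]$. Writing $\hat\mu_k$ for the empirical residual on the current supply of group $k$, put
$$\Delta_t=\sum_ku_{t,k}p_k+\sum_{k\text{ supplied}}u_{t,k}\hat\mu_k.$$
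Each reserve has a clock $x$ that starts at zero. It advances at speed $u_{t,k}/(cP)$ while group $k$ waits at cap $c$, and is otherwise still.

At time $s$, give every reserve example an independent status: *out* with probability $1/2$, *used* with probability $x/2$, and *pending* otherwise. For a vector $\omega$ of statuses, let $S_\omega$ list the pending examples, and set
$$G_{s,\omega}=-\kappa\int_0^s\Delta_{\lceil s'\rceil}\,ds'-\sum_{z\text{ used}}r(\cdot,z),\qquad\kappa=\frac{n_1}{2P}.$$
With $f_{s,\omega}=f(G_{s,\omega},S_\omega)$, the controller plays the exact average
$$f_t=\int_{t-1}^t\mathbb E_\omega f_{s,\omega}\,ds.$$

## 5 Analysis

Proofs are deferred to Appendix A.

### 5.1 Upper Bounds

Call a run *accurate* if, for every step $t'$ that it executes,
$$\sum_{t\le t'}\sum_ku_{t,k}\big(L_k(f_t)-L_k(h^\star)\big)\le\gamma KT/2.\tag{3}$$

**Lemma 1 (Controller).** At the start of every step, $0<w_k<c_k$, $\sum_kw_k\le4K$ and $\sum_kc_k\le8K$. The caps of all visited pairs sum to at most $16K$. A run holds at most $17R$ audits, and
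$$\sum_t\sum_{k\text{ waiting}}u_{t,k}\le16KP.\tag{4}$$
With probability at least $1-(K+1)e^{-\ell}$, both of the following hold.

- An accurate run with $v\ge\mathrm{OPT}$ does not reject.
- A run that does not reject returns $f$ with $\max_kL_k(f)\le v+\varepsilon/2$.

**Lemma 2 (Black-box training).** Under Assumption 1, Stocked is accurate with probability $1-O(e^{-\ell})$. So is Paced, if $R\ge128\beta/\gamma$.

By (4), waiting groups hold only about a fraction $1/R$ of the weight budget, so an error of order $R\gamma$ on them is affordable. Reaching that error by uniform convergence would take $\nu(R\gamma)$ examples in *each* of the $R$ periods. The potential $\Phi$ pays this amount once, although nobody knows in advance which groups will wait.

**Lemma 3 (Pool potential).** For all $G,g:\mathcal H\to\mathbb R$, every list $S$ and every further example $z$:

(a) $\Phi(G,S)\ge\max_hG(h)$ and $\Phi(G+g,S)\ge\Phi(G,S)+g(f(G,S))$.

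(b) $\Phi(G-r(\cdot,z),S)+r(f(G,S),z)\le\Phi(G,S\cup\{z\})+4\eta$.

(c) Under Assumption 2, if $\eta\le\beta/2$ and $S$ is nonempty, then $\Phi(0,S)\le C\eta\,\nu(\eta)\log^4(4|S|\beta/\eta)$.

In (b), the model that is scored on $z$ does not depend on $z$. In (c), the many reserves that are never needed cost only logarithms.

**Lemma 4 (Reserves).** Under Assumption 2, if $R\le128\beta/\gamma$, then Reserve is accurate with probability $1-O(K^2e^{-\ell})$.

**Theorem 1 (Upper bounds).** For every $B\ge1$, there is a controller with $B$ audits that succeeds with probability at least $1-\delta$ and uses
$$N=\tilde O\Big(\nu(\varepsilon)\Big(1+\frac KB\Big)\Big)\quad\text{under Assumption 1,}$$
$$N=\tilde O\Big(\nu(\varepsilon)\Big(1+\frac K{B^{1+1/\alpha}}\Big)\Big)\quad\text{under Assumption 2.}$$
If $B\ge C(\beta/\varepsilon)\log(4K)\log(1/\varepsilon)$, then $N=\tilde O(\nu(\varepsilon))$ suffices under either assumption. Under Assumption 2, the output is supported on $\mathcal H$.

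### 5.2 Lower Bounds

**Theorem 2 (Lower bounds).** Let $1\le B\le\beta/(16\varepsilon)$. For each assumption, there is a problem satisfying it on which every controller with $B$ audits and success probability $2/3$ needs
$$N=\tilde\Omega\Big(\nu(\varepsilon)\Big(1+\frac KB\Big)\Big)\quad\text{(Assumption 1),}$$
$$N=\tilde\Omega\Big(\nu(\varepsilon)\Big(1+\frac K{B^{1+1/\alpha}}\Big)\Big)\quad\text{(Assumption 2).}$$
The instances have $p\equiv0$, $r\ge0$ and $\mathrm{OPT}=0$. In the first case, the trainer obeys the scaling law for every distribution on $\mathcal Z$. The bound $N=\Omega(\nu(\varepsilon))$ holds for all $B$.

In these instances, fitting one group makes the model responsible for another, whose identity is hidden in the data of the first. On a single distribution, a trainer can stop at the first link that it cannot learn, because little mass is at stake there. A worst-group learner must follow the whole chain.

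The proxy here predicts the optimal risk of every mixture exactly, since both are zero. Agreement of that kind saves no audits. The saving in Theorem 1 comes from a small mismatch on *all* models.

**Corollary 1 (Audit complexity).** The worst-case number of audits needed to succeed with $\tilde O(\nu(\varepsilon))$ examples is $\tilde\Theta(\min\{K,\beta/\varepsilon\})$ under Assumption 1, and $\tilde\Theta(\min\{K^{\alpha/(1+\alpha)},\beta/\varepsilon\})$ under Assumption 2.

This follows directly from the two theorems. The second bound improves on $\sqrt K$ for every $\alpha$, including the case $\alpha=1/2$ that contains VC classes. The first shows that neither $\sqrt K$, nor the $\log K$ of realizable classification, extends to all learnable problems.

## 6 Limitations and Conclusion

**Limitations.** The bounds match only up to logarithms and under (1). We count audits and paired examples, while proxy evaluations and trainer calls are free. Reserve is not computationally efficient. The output is a randomized model, which can be replaced by its average when the risks are convex. The hard instances use constructed losses, so a particular model class may be easier. We report no experiments.

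**Conclusion.** A proxy replaces the complexity of the loss by that of the mismatch, and it limits the number of audits needed to about $\beta/\varepsilon$. Below that number, missing audits are paid for in data. The overhead is $K/B$ when only a scaling law is known, and $K/B^{1+1/\alpha}$ when the law is uniform.

## A Proofs

We regard all supplies, bought or not, as drawn in advance. The *configuration* of a step consists of:

- the rounded weights, the caps and the waiting set;
- for each pair $(k,c)$, the rounded weight accumulated while waiting and while supplied.

These are $O(K\log(8K))$ numbers, each with at most $5KT^2$ possible values. Hence there are at most $e^{K\ell}$ configurations. Union bounds range over those that satisfy the deterministic bounds of Lemma 1 and have clocks in $[0,1]$.

### A.1 Proof of Lemma 1

Losses and $v$ lie in $[-1,2]$, so $|\xi_{t,k}|\le3/(\gamma T)\le1/2$. Thus $0<w_k<c_k$ is preserved, and line 4 at most halves $w_k$. The two sums are bounded because $\Psi\le4K$.

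Caps double, so the visited caps sum to at most $2\sum_kc_k\le16K$. There are $R$ scheduled audits. Every other audit is caused by a new pair with $c>K/R$, which happens at most $16R$ times. A pair waits at most $P$ steps, with weight below $c$. This proves (4), and shows that clocks stay in $[0,1]$.

Line 4 leaves $\Psi$ unchanged. So $\Psi$ starts at $2K$ and changes by $\sum_kw_k\xi_{t,k}$ at step $t$. Test examples are fresh, so $\xi_{t,k}$ has conditional mean $(L_k(f_t)-v)/(\gamma T)$.

Suppose that the run is accurate and $v\ge\mathrm{OPT}$. Undoing the rounding adds at most $3K\le\gamma KT/2$ to (3). The accumulated drift of $\Psi$ is therefore at most $K$. The martingale increments are bounded by $12K/(\gamma T)$. By Azuma's maximal inequality, their sums stay below $12K\sqrt{2\ell/(\gamma^2T)}\le K$, except with probability $e^{-\ell}$. Hence $\Psi\le4K$ throughout.

Suppose that the run does not reject. Each $w_k$ ends below $4K$, and line 4 acts on it at most $\log_2(4K)$ times. So $\sum_t\log(1+\xi_{t,k})\le2\log(4K)$. We have $\log(1+\xi)\ge\xi-\xi^2$ and $\sum_t\xi_{t,k}^2\le1$. Azuma's inequality then gives, except with probability $e^{-\ell}$ for each $k$,
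$$(L_k(f)-v)/\gamma\le2\log(4K)+2\le4\log(4K).$$
This is the claim, by the choice of $\gamma$. ∎

### A.2 Proof of Lemma 2

Extend each supply to an infinite independent sequence. For each configuration, draw the indices and the trainer's seed in advance. For a fixed configuration with $W>0$, the trainer then receives independent examples from a mixture.

The number of examples read from group $k$ has mean at most $u_{t,k}n_0/4+1\le c_kn_0/2$. By Chernoff's bound, it exceeds $c_kn_0$ with probability at most $e^{-n_0/3}$.

Apply Assumption 1 with failure probability $e^{-2K\ell}$, and take a union bound over configurations. With probability $1-O(e^{-\ell})$, no supply runs out, and every $f_t$ is within
$$W\beta\Big[\Big(\frac{4d}{Wn_0}\Big)^{\alpha}+C_0\sqrt{\frac{12K\ell}{Wn_0}}\Big]$$
of the minimum over $\mathcal H$ of $\sum_ku_{t,k}p_k+\sum_{k\text{ supplied}}u_{t,k}\mu_k$. This expression increases with $W$, and at $W=4K$ it is at most $\gamma K/4$.

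The waiting groups add at most $2\beta\cdot16KP=32\beta KT/R$ to (3), by (4). This term is absent for Stocked, and is at most $\gamma KT/4$ for Paced. ∎

### A.3 Proof of Lemma 3

(a) Stopping at once gives the first claim. Now fix a deterministic strategy and a model for each of its outcomes. The expected payoff is affine in $G$, and its linear part is the law of the model. The function $\Phi(\cdot,S)$ is the maximum of these finitely many affine functions. It is therefore convex and piecewise linear, with subgradient $f(G,S)$.

(b) Let $\psi(y)=\Phi(G+y\,r(\cdot,z),S)$. Picking $z$ first shows that
$$\Phi(G,S\cup\{z\})+4\eta\ge\tfrac12\psi(-2)+\tfrac12\psi(2).$$
By (a), $\psi(2)\ge\psi(0)+2r(f(G,S),z)$. By convexity, $\frac12\psi(-2)+\frac12\psi(0)\ge\psi(-1)$.

(c) We use the following covering bound (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Let $\rho\le\beta$ and $V\ge1$. Suppose that a class of $[-\beta,\beta]$-valued functions has fat-shattering dimension at most $V$ at margin $\rho/4$. Then on any $n$ points it has a sup-norm $\rho$-cover of log-size $O(V\log^2(4n\beta/\rho))$.

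Points shattered with margin $\rho$ have Rademacher average at least $\rho$. By Assumption 2, the dimension of $\{r(h,\cdot):h\in\mathcal H\}$ at margin $\rho$ is therefore at most $\nu(\rho)$.

Let $\rho_j=2^{-j}\beta$, and let $J$ be the least index with $\rho_J\le\eta$. Take covers on $S$ at these radii, with $\{0\}$ at radius $\rho_0$. On $S$, each $r(h,\cdot)$ is a sum $g_1+\dots+g_J$ plus a remainder bounded by $\eta$. Here $|g_j|\le3\rho_j$, and $g_j$ ranges over a set of log-size at most
$$E_j=C\nu(\rho_j)\log^2(4|S|\beta/\eta).$$

Put $\lambda_j=2\eta/(9J\rho_j^2)$. For any strategy and any fixed $g_j$, Hoeffding's lemma and optional stopping give
$$\mathbb E\exp\Big(\lambda_j\Big[\sum_{i\le\tau}\sigma_ig_j(z_i)-\frac{\eta\tau}J\Big]\Big)\le1.$$
The maximum of the bracket over $g_j$ thus has mean at most $E_j/\lambda_j$. Half of the price $4\eta\tau$ pays for these $J$ offsets, and the other half pays for the remainder. Hence $\Phi(0,S)\le2\sum_jE_j/\lambda_j$. Since $\alpha\le1/2$, we have $\rho_j^2\nu(\rho_j)\le C\eta^2\nu(\eta)$ for $j\le J$, and (c) follows. ∎

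### A.4 Proof of Lemma 4

*A deterministic inequality.* Fix the data and the weights, and let $\phi(s)=\mathbb E_\omega\Phi(G_{s,\omega},S_\omega)$. Within a step, $\phi$ is a finite sum of polynomials in $s$ times piecewise linear functions of $s$. While group $k$ waits at cap $c$, each example of its reserve moves probability from pending to used at rate $u_{t,k}/(2cP)=\kappa u_{t,k}/(cn_1)$. By Lemma 3(a), for almost every $s$ in step $t$,
$$\phi'(s)=-\kappa\,\mathbb E_\omega\Delta_t(f_{s,\omega})+\kappa\sum_{k\text{ waiting}}\frac{u_{t,k}}{c_kn_1}\sum_z\big(\mathbb E[\Phi\mid z\text{ used}]-\mathbb E[\Phi\mid z\text{ pending}]\big),$$
where $z$ ranges over the reserve of $(k,c_k)$. By Lemma 3(b), each difference is at most $4\eta-\mathbb E[r(f_{s,\omega},z)\mid z\text{ out}]$. Define the out-of-bag estimate
$$o_{t,k}=\int_{t-1}^t\frac1{c_kn_1}\sum_z\mathbb E\big[r(f_{s,\omega},z)\mid z\text{ out}\big]\,ds,$$
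and let $\tilde\mu_{t,k}$ be the mean of $r(h^\star,\cdot)$ on the same reserve. Lemma 3(a) gives
$$\phi(t')\ge\mathbb E_\omega G_{t',\omega}(h^\star)=-\kappa\sum_{t\le t'}\Big(\Delta_t(h^\star)+\sum_{k\text{ waiting}}u_{t,k}\tilde\mu_{t,k}\Big).$$
The reserves hold at most $2K^2n_1$ examples, and $\eta\le\beta/2$. So $\phi(0)\le\eta Kn_1$, by Lemma 3(c) and (2). Integrating $\phi'$ and using (4),
$$\sum_{t\le t'}\Big(\Delta_t(f_t)-\Delta_t(h^\star)+\sum_{k\text{ waiting}}u_{t,k}(o_{t,k}-\tilde\mu_{t,k})\Big)\le2\eta KP+64\eta KP=\frac{\gamma KT}4.\tag{5}$$
It remains to replace three kinds of estimates by true residuals.

*Supplies.* Fix a configuration. The sum $\sum_{k\text{ supplied}}u_{t,k}(\hat\mu_k-\mu_k)(h)$ involves at most $8Kn_0$ examples, each with coefficient at most $1/n_0$. By symmetrization and contraction, each of its one-sided maxima over $\mathcal H$ has mean at most $16K\beta(d/(8Kn_0))^\alpha$. McDiarmid's inequality adds $O(K\beta\sqrt{\ell/n_0})$, except with probability $2e^{-2K\ell}$.

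*The comparator.* By Hoeffding's inequality and a union bound over reserves, $|\tilde\mu_{t,k}-\mu_k(h^\star)|\le\beta\sqrt{2\ell/n_1}$ for all of them, except with probability $O(K^2e^{-\ell})$.

*Out-of-bag estimates.* The difference $o_{t,k}-\mu_k(f_t)$ is the average over $(s,\omega)$ of
$$\frac2{c_kn_1}\sum_{z\text{ out}}\big(r(f_{s,\omega},z)-\mu_k(f_{s,\omega})\big)+\Big(\frac{2\,\#\{z\text{ out}\}}{c_kn_1}-1\Big)\mu_k(f_{s,\omega}).$$
The second term has average absolute value at most $\beta/\sqrt{n_1}$.

For the first term, fix a configuration and $(s,\omega)$, and condition on all examples that are not out. This determines $f_{s,\omega}$. The sum of the first terms, weighted by $u_{t,k}$, then consists of at most $8Kn_1$ independent centered variables, each of range at most $4\beta/n_1$. Its moment generating function at $y$ is at most $\exp(16y^2K\beta^2/n_1)$.

For a fixed configuration, the law of $(s,\omega)$ does not depend on the data. By Jensen's inequality, the same bound therefore holds for the average over $(s,\omega)$. That average is $O(K\beta\sqrt{\ell/n_1})$ in absolute value, except with probability $2e^{-2K\ell}$.

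*Conclusion.* Take a union bound over configurations. By the choice of $n_0$ and $n_1$, the three errors total at most $\gamma K/4$ per step. Together with (5), this gives (3). ∎

### A.5 Proof of Theorem 1

Bisect $[-1,2]$ using $I=\lceil\log_2(6/\varepsilon)\rceil$ runs with fresh data. On the events of Lemmas 1, 2 and 4, a rejection certifies $v<\mathrm{OPT}$. Any other run returns a model of worst-group risk at most $v+\varepsilon/2$, and every model qualifies for $v=2$. The bisection therefore succeeds, with total failure probability $O(IK^2e^{-\ell})\le\delta$.

Take $R=\min\{\lfloor B/(17I)\rfloor,\lceil128\beta/\gamma\rceil\}$, which respects the audit budget. Tests and supplies bought on demand cost at most $KT+16Kn_0=\tilde O(\nu(\varepsilon))$ per run. There are three cases.

- If $R=\lceil128\beta/\gamma\rceil$, use Paced, which buys nothing else.
- If $1\le R<\lceil128\beta/\gamma\rceil$, then $R=\tilde\Theta(B)$. Stocked adds $2K^2n_0/R=\tilde O(K\nu(\varepsilon)/B)$ examples. Reserve adds $2K^2n_1/R=\tilde O(K\nu(B\varepsilon)/B+K^2/\varepsilon^2)$ examples. Here $\nu(B\varepsilon)=\nu(\varepsilon)B^{-1/\alpha}$, and (1) absorbs the last term.
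- If $R=0$, then $B=\tilde O(1)$. Buy the tests and all supplies with $c\le8K$, for all runs, in one audit. Then run Stocked with pacing parameter 1. This costs $\tilde O(K\nu(\varepsilon))$.

Under Assumption 2, the trainer in the first and last cases is empirical risk minimization over $\mathcal H$. ∎

### A.6 Proof of Theorem 2

*One group.* Let $\mathcal A=\mathcal H$ be all binary labelings of $\lfloor\nu(\varepsilon)/C\rfloor$ points, with $r$ equal to $8\varepsilon$ times the zero-one loss. We use Massart's finite-class bound in the following form. If $|r|\le a$, the Rademacher average is at most
$$a\min\big\{1,\sqrt{2\log|\mathcal H|/n}\big\}\le a\big(2\log|\mathcal H|/n\big)^\alpha.\tag{6}$$
So both assumptions hold for large $C$.

Let all groups be uniform on the points, with one common random labeling. Suppose that $N$ is at most half the number of points. Flipping all unseen labels gives an equally likely instance, and the two risks of the output sum to at least $4\varepsilon$. Success then has probability at most $1/2$. Hence $N=\Omega(\nu(\varepsilon))$.

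This proves the theorem when $K/B$ is bounded. We may now assume that
$$m=2B,\qquad q=\lfloor(K-1)/m\rfloor\ge12,\qquad a=8m\varepsilon\le\beta.$$

*The chain.* Fix an integer $M\ge1$ and a prime field $\mathbb F$ of size between $98M+q+1$ and twice that number. Regard $[q]$ as a subset of $\mathbb F$. A *key* is a polynomial $\theta$ of degree at most $M$ whose *pointer* $\theta(0)$ lies in $[q]$. Its *graph* is $\{(x,\theta(x)):x\ne0\}$.

Examples are a symbol $\star$ and the tuples $(j,i,x,y)$ with $j\in[m]$, $i\in[q]$, $x\in\mathbb F\setminus\{0\}$ and $y\in\mathbb F$. A model is either *idle*, or a route $i_1=1,i_2,\dots,i_J$ in $[q]$ with $1\le J\le m+1$, together with covered sets:

- for $j<J$, the set $S_j$ is a union of at most seven graphs of keys with pointer $i_{j+1}$;
- if $J\le m$, the set $S_J$ consists of at most $49M$ arbitrary points.

The idle model has loss $8\varepsilon$ at $\star$. A route has loss $a$ at $(j,i,x,y)$ if $j\le J$, $i=i_j$ and $(x,y)\notin S_j$. All other losses are zero. We take $r$ to be this loss and $p\equiv0$. The class $\mathcal H$ contains the idle model and the routes with $J=m+1$ that use one key per layer.

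Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[q]$. Group $(j,i)$ receives a key with pointer $\pi_j(i)$, whose other coefficients are independent and uniform. It emits $(j,i,x,y)$ with $(x,y)$ uniform on the graph of that key. The remaining groups emit $\star$. The *true route* is $i^\star_1=1$, $i^\star_{j+1}=\pi_j(i^\star_j)$. With the true keys it has no loss, so $\mathrm{OPT}=0$.

*Success reveals the end of the route.* Let $y_j$ be the probability that a model drawn from the output has $J\ge j$ and $i_j=i^\star_j$. Success on $\star$ gives $y_1\ge7/8$.

Consider a model that visits $i^\star_j$ but does not continue to $i^\star_{j+1}$. Distinct keys agree on at most $M$ points, so this model covers at most $49M$ points of the true graph. Its risk on group $(j,i_j^\star)$ is at least $a/2$. Success thus forces $y_j-y_{j+1}\le2\varepsilon/a=1/(4m)$, and so $y_{m+1}>1/2$. A successful output determines $i^\star_{m+1}$ by majority.

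*Finding the end is expensive.* Call a group *open* once more than $M$ of its examples have been requested. If more than half of a layer is open, declare the whole layer open. At most $2N/M$ groups ever open. After each audit, tell the controller the pointers of all open groups.

Given its pointer, the values of a key at $M$ distinct nonzero points are independent and uniform. The likelihood of a closed group's examples therefore does not depend on its pointer. Given the controller's view, the permutations remain independent, each uniform subject to the revealed pointers.

Call the first closed group on the true route the *frontier*. Its pointer is uniform on at least $q/2$ values and independent of the later permutations. So each index of each later layer lies on the true route with conditional probability at most $2/q$.

Call a group *lucky* if it lies on the true route and is opened while beyond the frontier. The groups opened by an audit are determined by the requests. Hence the expected number of lucky groups is at most $4N/(Mq)$.

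If a frontier remains at the end, the majority guess is right with probability at most $2/q\le1/6$. Otherwise all $m$ true groups are open. Each audit opens at most one of them that is not lucky, so at least $B$ are lucky. By Markov's inequality, success with probability $2/3$ requires $4N/(MqB)\ge1/2$. Thus
$$N\ge MqB/8\ge M(K-1)/32.\tag{7}$$
It remains to find how large $M$ can be under each assumption.

*Assumption 2.* We have $\log|\mathcal H|=O(mM\log|\mathbb F|)$. By (6), the assumption holds when $2\log|\mathcal H|\le\nu(a)$. This allows
$$M=\tilde\Omega(\nu(a)/B)=\tilde\Omega\big(\nu(\varepsilon)/B^{1+1/\alpha}\big),$$
and (7) gives the claim. If even $M=1$ is not allowed, then $K\nu(a)/B=\tilde O(K)$, and the one-group bound suffices.

*Assumption 1.* We construct a trainer for an arbitrary distribution $D$ on $\mathcal Z$. Here $Q=0$. If $n\le\nu(8\varepsilon)$, the trainer returns the idle model, whose excess risk is at most $8\varepsilon\le\beta(d/n)^\alpha$.

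Otherwise, let $\hat D$ be the empirical law of the first half of the sample. Within the examples tagged $(j,i)$, consider $q+1$ families of sets. For each pointer value, one family consists of the graphs of keys with that pointer. The last family consists of the sets of at most $7M$ points. From each family, select a union $S$ of seven members that maximizes $\hat D(S)$.

Apply multiplicative Chernoff bounds to all sets $\Gamma\setminus S'$ and $S'\setminus\Gamma$, where $\Gamma$ is a member of a family and $S'$ is a union of seven members. With probability $1-\delta/2$, all these sets satisfy
$$D\le2\hat D+\zeta\quad\text{and}\quad\hat D\le2D+\zeta,\qquad\zeta=O\Big(\frac{M\log|\mathbb F|+\log(K/\delta)}n\Big).$$
We claim that every member $\Gamma$ then satisfies
$$D(S)\ge D(\Gamma)\qquad\text{or}\qquad D(\Gamma\setminus S)\le3\zeta.\tag{8}$$
Replacing one of the seven members by $\Gamma$ gains $\Gamma\setminus S$. The seven possible replacements lose disjoint subsets of $S\setminus\Gamma$. By maximality, $\hat D(S\setminus\Gamma)\ge7\hat D(\Gamma\setminus S)$. If $\hat D(\Gamma\setminus S)<\zeta$, the second alternative holds. Otherwise
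$$D(S\setminus\Gamma)\ge3\hat D(\Gamma\setminus S)\ge D(\Gamma\setminus S),$$
which gives the first.

The selected sets turn every route into a candidate model. We add the idle model to the candidates. Take any non-idle $h\in\mathcal H$, and follow its route as long as the selected union $S$ has at least the $D$-mass of the graph $\Gamma$ used by $h$. These layers create no excess risk.

At the first layer where this fails, $\Gamma$ is not one of the seven members, so $|\Gamma\cap S|\le7M$. By (8), $D(\Gamma\setminus S)\le3\zeta$. Now apply (8) to $\Gamma\cap S$ in the last family. The set selected from that family has mass at least $D(\Gamma)-6\zeta$. The candidate that ends here has no loss in later layers. Its excess risk over $h$ is therefore at most $6a\zeta$, with no factor $m$.

The trainer returns the candidate with the least empirical risk on the second half of the sample. There are $e^{O(m\log K)}$ candidates, and the excess risk never exceeds $a$. By Hoeffding's inequality, with probability $1-\delta$ the excess risk is at most
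$$O\Big(\frac{aM\log|\mathbb F|}n\Big)+O\Big(a\sqrt{\frac{m\log K}n}\Big)+C_0a\sqrt{\frac{\log(2/\delta)}n}.$$

Choose the largest $M$ for which the first term is at most $4\varepsilon$ at $n=\nu(8\varepsilon)$. Then $M=\tilde\Omega(\nu(\varepsilon)/B)$, and $M\ge1$ by (1). At the same $n$, the second term is at most $4\varepsilon$, by (1) and $m\le K$. At this point $\beta(d/n)^\alpha=8\varepsilon$, and beyond it both terms decay at least as fast as $n^{-\alpha}$. So Assumption 1 holds, and (7) gives $N=\tilde\Omega(K\nu(\varepsilon)/B)$. ∎
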